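# On linkage with bad points: recovering clusters that are smaller than the noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for hierarchical clustering with $m$ arbitrary bad points require every cluster to have more than $m$ points. We remove this requirement. For any finite metric and any fixed margin $\epsilon>0$, a deterministic linkage algorithm builds one tree with the following property. Whichever $m$ points are deleted, the tree displays, up to $O_\epsilon(m)$ points in total, all clusters that become strictly separated with margin $\epsilon$. The algorithm is not told $m$, the number of clusters, or their sizes.

For general symmetric dissimilarities, we lose at most $36m$ points if each cluster's diameter is below its separation. Under strict separation with no margin, we lose at most $(1+\ln n)m$ of the $n$ points in expectation.

As an application, we give a polynomial-time seeding for $k$-means and $k$-median. Against any $k$ centers, its expected cost has factor $1$ on the points in the cores of their clusters and a (large) constant factor on the others.

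## 1 Introduction

A common way to seed Lloyd's algorithm is to run a linkage algorithm first. Tang and Monteleoni [20] proved that Single-Linkage on a random sample does this well under center separation. They also pointed out a limitation of theories that allow some bad points, such as that of Kumar and Kannan [15]. Once the bad points are as numerous as the smallest cluster, Lloyd's algorithm can lose a cluster even from very accurate seeds [20, Lemma 9].

The same restriction appears in the theory of linkage. Suppose that after deleting $m$ bad points, each point is closer to all of its own cluster than to any other point. Balcan, Blum and Vempala [6] construct a tree containing nearly this clustering if every cluster has at least $5m$ points. Balcan, Liang and Gupta [8] do so by linkage if every cluster has more than $6m$ points and the noise level is given.

With $k$ clusters, these conditions force the noise rate below $1/k$. For a million clusters, they allow less than one bad point per million. Ben-David [10] raises this objection to the analogous condition for $k$-median. Simply giving up the small clusters can lose $\Theta(km)$ points, which may be the whole dataset.

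We ask whether the damage done by bad points can be kept proportional to their number, whatever the number, sizes and scales of the clusters.

### 1.1 Contributions

The table summarizes our results on trees. The conditions are defined in Section 2.

| Clusters after deleting $m$ points | Distances | Smallest cluster | Points lost |
|---|---|---|---|
| Strictly separated [8] | symmetric | more than $6m$, with $m$ given | $m$ |
| Isolated (Theorem 1) | symmetric | any | $36m$ |
| Separated with margin $\epsilon\le1$ (Theorem 2) | metric | any | $2^{O(1/\epsilon^2)}m$ |
| Strictly separated (Theorem 3) | symmetric | any | $(1+\ln n)m$ in expectation |

Each tree is built without reference to the bad set. Each bound counts the total loss over all qualifying clusters, including nested ones. In particular, Theorems 1 and 2 tolerate a constant noise rate with clusters of size two. Without a size condition, some good points must be lost (Proposition 1).

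Section 4 uses the tree to choose $k$ centers. Theorem 4 needs no assumption on the data, and charges the excess cost only to points outside the cluster cores. In general metrics, its core radius is the largest possible unless NP = RP (Proposition 4).

### 1.2 Related work

Strictly separated and isolated clusters are the classical L-clusters and L*-clusters [14]. The algorithm of [8] also handles a good neighborhood property, in which every point may have a few wrong neighbors. We do not treat that property. Kushagra, Samadi and Ben-David [16] allow much noise, provided it is sparse. Sidiropoulos, Wang and Wang [18] delete few points to obtain an ultrametric, whereas our clusters need no internal structure.

Algorithm 1 is an instance of proportional link linkage [19], and a median test appears in [8]. To our knowledge, our analysis of Algorithm 1 and the graded rule of Algorithm 2 are new. The random leaders of Algorithm 3 are in the spirit of random pivoting [1], which also loses a logarithm when fitting ultrametrics [11].

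Linkage followed by dynamic programming solves center-based clustering exactly when all points satisfy a strong enough center proximity [3, 5, 7]. With bad points, the $k$-median guarantee of [7] depends on the size of the smallest cluster. Local search has guarantees under other stability conditions [9, 12]. Worst-case algorithms, such as [2], give a fixed ratio above $1$.

Our sampling step combines the dense balls of Mettu and Plaxton [17] with $D^2$-sampling [4]. Its analysis counts wasted steps, as in [13].

## 2 Preliminaries

Let $X$ be a set of $n$ points with a symmetric dissimilarity $d$. A linkage algorithm starts from singleton *blocks* and merges two at a time until one remains. The blocks that ever occur are the *nodes* of its tree. The *share* of a set $A$ in a block $N$ is $|A\cap N|/|N|$. Running times count arithmetic operations.

**Definition 1.** Let $B\subseteq X$ be a set of bad points, let $T\subseteq X\setminus B$, and put $O=X\setminus(B\cup T)$. In $X\setminus B$, the cluster $T$ is

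- *strictly separated* if $d(x,x')<d(x,y)$ for all distinct $x,x'\in T$ and all $y\in O$;
- *separated with margin $\epsilon$* if $(1+\epsilon)d(x,x')\le d(x,y)$ for all such $x,x',y$;
- *isolated* if every distance within $T$ is smaller than every distance between $T$ and $O$.

No condition is placed on where the bad points lie.

**Definition 2.** A tree *displays $T$ outside $E$* if $T\subseteq E$, or if some node $N$ has $N\setminus E=T\setminus E$.

Suppose $T_1,\dots,T_k$ partition $X\setminus B$ and are all displayed outside $E\supseteq B$. The nodes of the clusters not contained in $E$ cannot be nested, so they are disjoint. They classify every point outside $E$ correctly. Points of $E$ may be misplaced or left unassigned.

For $0<\delta\le1$, let $M_\delta(B)$ be the union of all nodes in which $B$ has share at least $\delta$. This set contains $B$ and grows with $B$. The maximal such nodes are disjoint, which gives the Hardy–Littlewood maximal inequality for trees:

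$$|M_\delta(B)|\le |B|/\delta. \tag{1}$$

## 3 Linkage in the presence of bad points

### 3.1 Cautious merges

The main difficulty is that errors compound. A bad point can join good points from two clusters, and the mixed block can then attract more good points. The next lemma gives a condition that stops this.

Fix a partition $X=Q\cup H\cup F$, to be read as a cluster, the bad points and the rest. Write $q(N),h(N),f(N)$ for their shares in $N$. A merge of $N$ and $N'$ is *cautious* if

$$q(N)f(N')\le\tfrac19\quad\text{and}\quad q(N')f(N)\le\tfrac19 .$$

**Lemma 1.** *Start from a partition in which no block meets both $Q$ and $F$, and perform cautious merges. Let $0<\delta\le1/36$.*

1. *Every block satisfies $\min(q,f)\le h$.*
2. *If $x\in Q$ and every block containing $x$ has $h<\delta$, then every such block has $q>1-2\delta$. The same holds with $F$ and $f$ in place of $Q$ and $q$.*

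### 3.2 Isolated clusters

**Algorithm 1 (quantile linkage).** Let $\ell(N,N')$ be the smallest $t$ such that at least $8/9$ of the pairs in $N\times N'$ have distance at most $t$. Repeatedly merge the two blocks with the smallest $\ell$.

Let $\mathcal P_\rho$ be the partition at the first moment when no two blocks have $\ell<\rho$.

**Lemma 2.** *Let $T\subseteq X\setminus B$. Suppose all distances within $T$ are below $\rho$, and all distances from $T$ to $X\setminus(B\cup T)$ are at least $\rho$. Put $E=M_{1/36}(B)$. If $T\not\subseteq E$, then some $N\in\mathcal P_\rho$ has $N\setminus E=T\setminus E$.*

**Theorem 1.** *For any symmetric dissimilarity, Algorithm 1 runs in time $O(n^3)$. For every $B\subseteq X$ there is $E\supseteq B$ with $|E|\le36|B|$ such that the tree displays, outside $E$, every isolated cluster of $X\setminus B$.*

### 3.3 Strict separation with a margin

Under strict separation, a central point of a cluster may be closer to a foreign point than two peripheral points are to each other. A few bad points can then tip any single quantile in favor of a wrong merge.

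We therefore use a ladder of quantiles, in which looser ones are accepted with a delay. A nearly clean block that is about to pass one test with a foreign block has already passed the next looser test with its own cluster.

Let $d$ be a metric on $X$ and let $\epsilon>0$. Put

$$\lambda=\sqrt{1+\epsilon},\qquad J=\lceil\log_\lambda2\rceil,\qquad \eta_j=10^{\,j-J}/9\quad(0\le j\le J).$$

The *level* of a pair of distinct points is $L(x,y)=\lceil\log_\lambda d(x,y)\rceil$.

**Algorithm 2 (graded linkage).** Run one round for each integer $i$, in increasing order. In round $i$, blocks $N,N'$ *pass test $j$* if at most an $\eta_j$ fraction of $N\times N'$ has level above $i-j$. As long as two blocks pass some test, merge them.

**Theorem 2.** *For any finite metric, Algorithm 2 runs in time polynomial in $n$ and $J$. For every $B\subseteq X$ there is $E\supseteq B$ with*

$$|E|\le(36\cdot10^J)^{J+1}\,|B|$$

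*such that the tree displays, outside $E$, every cluster of $X\setminus B$ that is separated with margin $\epsilon$. For $\epsilon\le1$, the factor is $2^{O(1/\epsilon^2)}$.*

### 3.4 Strict separation without a margin

Randomization removes both the margin and the triangle inequality, at the price of a logarithm.

**Algorithm 3 (leader linkage).** Initially each point leads its own block. Repeatedly merge the two blocks $N,N'$ whose leaders are closest. Keep the leader of $N$ with probability $|N|/(|N|+|N'|)$, and otherwise keep that of $N'$.

**Theorem 3.** *For any symmetric dissimilarity, Algorithm 3 runs in time $O(n^2\log n)$. For every $B\subseteq X$ there is a random set $E\supseteq B$ with $\mathbb E|E|\le(1+\ln n)|B|$ such that the tree displays, outside $E$, every strictly separated cluster of $X\setminus B$.*

## 4 Seeding Lloyd's algorithm from the tree

Now let $X$ lie in a metric space $Y$ of candidate centers. For $z\in\{1,2\}$, let

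$$\phi(C)=\sum_{x\in X}d(x,C)^z.$$

We assume that the best single center of any subset of $X$ can be found in polynomial time. This covers Euclidean $k$-means, and both objectives when $Y$ is finite and given explicitly.

**Definition 3.** Let $C=\{\mu_1,\dots,\mu_k\}\subseteq Y$ with $k\ge2$, and let $T_1,\dots,T_k$ be its nearest-center partition. The *core* of $T_r$ is

$$Q_r=\{x\in X: d(x,\mu_r)<R_r\},\qquad R_r=\tfrac14\min_{s\ne r}d(\mu_r,\mu_s).$$

Points in a core are *good* and the others are *bad*. Split the cost accordingly as $\phi(C)=\phi_{\rm good}(C)+\phi_{\rm bad}(C)$.

**Theorem 4.** *There is an absolute constant $K$ such that Algorithm 4 below returns, in polynomial time, a set $\hat C$ of at most $k$ centers with*

$$\mathbb E\,\phi(\hat C)\le\phi_{\rm good}(C)+K\,\phi_{\rm bad}(C)$$

*for every set $C$ of $k\ge2$ centers.*

Thus, if the bad points of an optimal solution carry a fraction $\beta$ of its cost, the expected ratio is at most $1+K\beta$, for any cluster sizes. For Euclidean $k$-means, subsequent Lloyd iterations preserve the bound. We have not optimized $K$, and our proof gives about $10^8$ for $z=2$.

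The algorithm draws too many seeds and uses the tree to consolidate them. Given seeds $S\subseteq X$, let $\nu(x)$ be a seed nearest to $x$, and put $p(x)=(5\,d(x,S))^z$.

A *piece* consists of a node $N$, a nonempty intersection $A$ of $N$ with a ball centered at a data point, and a set $Z\subseteq S\cap N$. It replaces the seeds in $Z$ by the best center $a$ of $A$. Its *value* is

$$\sum_{x\in A}\big(d(x,a)^z-p(x)\big)+\sum_{x\notin A,\ \nu(x)\in Z}\big(d(x,a)^z-p(x)\big)_+ . \tag{2}$$

A *plan* is a set of pieces with disjoint nodes. Its *size* is $|S|+\sum(1-|Z|)$, summed over its pieces. Its *score* is $\sum_xp(x)$ plus the values of its pieces.

**Algorithm 4.**

1. Build the tree of Algorithm 1.
2. Draw $\nu_1$ uniformly from $X$, and write $S_i=\{\nu_1,\dots,\nu_i\}$. While some point has positive distance from $S_{i-1}$, define for each such point $y$
$$\rho_y=\frac{d(y,S_{i-1})}5,\qquad\omega_y(x)=\frac{(\rho_y-d(x,y))_+^{z+1}}{\rho_y}.$$
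Choose $y_i$ to maximize $\sum_x\omega_y(x)$, and draw $\nu_i$ with probability proportional to $\omega_{y_i}$.
3. Over all prefixes $S_i$, find a plan of size at most $k$ with the least score. Return its centers.

**Lemma 3.** *The centers of a plan cost at most its score. Step 3 takes polynomial time.*

Fix $C$ and write $o(x)=d(x,C)$.

**Lemma 4.** *There are sets $G_r\subseteq Q_r$ of "safe" points and a function $w\ge0$, both determined by $C$ and the tree, with these properties.*

1. *The function $w$ vanishes on safe points, and $w(x)\ge\max(o(x),R_r)$ for every unsafe $x\in T_r$.*
2. *$W:=\sum_xw(x)^z\le36\,\phi_{\rm bad}(C)$.*
3. *Let $S\subseteq X$ be nonempty, let $I\subseteq\{r:G_r\neq\emptyset\}$, and put $G_I=\bigcup_{r\in I}G_r$. Some plan for $S$ has size $|S\setminus G_I|+|I|$ and score at most*
$$\phi_{\rm good}(C)+(3^z+9^z)W+5^z\sum_{x\notin G_I}d(x,S)^z .$$

**Lemma 5.** *For each outcome of Step 2, one can choose a prefix $S$ and a set $I$ as above with $|S\setminus G_I|+|I|\le k$, so that*

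$$\mathbb E\sum_{x\notin G_I}d(x,S)^z\le(1+2\cdot11^z)(22^z+3\cdot6^z)\,W .$$

## 5 Future work

We do not know whether the loss can be $O(m)$ under strict separation with no margin. That would remove both the logarithm in Theorem 3 and the dependence on $\epsilon$ in Theorem 2. The constants also need to be much smaller before they can describe practice. For isolated clusters, the best factor lies between $3/2$ and $36$.

## 6 Appendix A: relation to earlier assumptions

**Some good points must be lost.** When all clusters are large, the tree of [8] places every good point correctly. This is impossible in general, even in the plane.

**Proposition 1.** *There are arbitrarily large planar datasets on which every tree has a nonempty $B$ with the following property. Displaying the isolated clusters of $X\setminus B$ outside $E\supseteq B$ requires $|E|\ge\frac32|B|$.*

*Proof.* Take far-apart regular hexagons with side $1$. For each hexagon, consider the smallest node containing all six vertices. Two adjacent vertices $u,v$ lie in different children of this node. Put their other two neighbors in $B$.

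Then $\{u,v\}$ is isolated, with diameter $1$ and separation $\sqrt3$. Every node containing both $u$ and $v$ contains the whole hexagon. So $E$ contains a third vertex of each hexagon. □

**Center separability.** For Euclidean $k$-means, let $n_r=|T_r|>0$, let $\phi_r$ be the cost of $T_r$, and let $\phi=\sum_r\phi_r>0$. The assumption of [20] is

$$\|\mu_r-\mu_s\|\ge f\sqrt\phi\,\big(n_r^{-1/2}+n_s^{-1/2}\big).$$

**Proposition 2.** *If $\|\mu_r-\mu_s\|\ge\Delta\sqrt{\phi_r/n_r}$ for all $r\neq s$, the tree of Algorithm 1 displays all the $T_r$ outside a set of at most $576\,n/\Delta^2$ points. Under the assumption of [20], the bound is $576\max_rn_r/f^2$.*

*Proof.* Let $B$ be the bad points of Definition 3. The cores are isolated in $X\setminus B$, by the first paragraph of the proof of Lemma 4. By Markov's inequality, $|B|\le\sum_r\phi_r/R_r^2$. This is at most $16n/\Delta^2$ in the first case, and at most $16\sum_rn_r\phi_r/(f^2\phi)$ in the second. Apply Theorem 1. □

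**Center proximity.** The following calculation is essentially that of [5].

**Proposition 3.** *Let $\alpha>2+\sqrt3$. Suppose each $x\in T_r\setminus B$ has $\alpha\,d(x,\mu_r)\le d(x,\mu_s)$ for all $s\ne r$. Then every $T_r\setminus B$ is separated with margin $(\alpha-1)^2/(2\alpha)-1>0$.*

*Proof.* Take $x,x'\in T_r\setminus B$ and $y\in T_s\setminus B$ with $s\neq r$, and put $D=d(\mu_r,\mu_s)$. The triangle inequality gives $o(x')\le D/(\alpha-1)$ and $d(x,y)\ge(\alpha-1)\max(o(x),o(y))$. Hence $D\le\frac{\alpha+1}{\alpha-1}d(x,y)$, and

$$d(x,x')\le o(x)+o(x')\le\frac{2\alpha}{(\alpha-1)^2}\,d(x,y).\qquad\square$$

**The core radius is sharp.** We use a standard covering reduction, as in [5].

**Proposition 4.** *Suppose cores are defined by $d(x,\mu_r)\le R_r$ instead. Unless NP = RP, no polynomial-time algorithm has the guarantee of Theorem 4 on all finite metrics, for any finite $K$.*

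*Proof.* Take an instance of exact cover by 3-sets with $3k$ elements. Let $X$ be the elements, and let $Y$ consist of the elements and the sets. Use distances in the incidence graph, truncated at $4$. An exact cover has cost $3k$, all $R_r=1$, and no bad points.

Relative to a cost of $2^z$ per element, a center at a set saves at most $3(2^z-1)$. A center at an element saves at most $2^z$, which is less. So every solution costs at least $3k$, with equality only for an exact cover. The algorithm would therefore find an exact cover whenever one exists. □

## 7 Appendix B: proofs

*Proof of Lemma 1.* Statement 1 holds initially. Suppose it holds for $N$ and $N'$. If both satisfy $q\le h$, or both satisfy $f\le h$, then so does their union. Otherwise, after renaming,

$$q(N)>h(N)\ge f(N)\quad\text{and}\quad f(N')>h(N')\ge q(N').$$

Then $q(N)>1/3$ and $f(N')>1/3$, so the merge is not cautious.

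For statement 2, the initial block of $x$ has $f=0$, so $q>1-\delta$. Suppose a block $N\ni x$ with $q(N)>1-2\delta$ merges with $N'$ to form $N''$. By statement 1, either $f(N'')<\delta$ or $q(N'')<\delta$. In the first case $q(N'')>1-2\delta$, as required. In the second case $f(N'')>1-2\delta>f(N)$, so $f(N')>1-2\delta$, and the merge is not cautious. The argument for $F$ is symmetric. □

*Proof of Lemma 2.* Take $(Q,H,F)=(T,B,X\setminus(B\cup T))$. In every merge before $\mathcal P_\rho$, at most $1/9$ of the pairs have distance at least $\rho$. So these merges are cautious.

Apply Lemma 1 with $\delta=1/36$. Each point of $T\setminus E$ lies in a block of $\mathcal P_\rho$ with $q>17/18$. Each point of $F\setminus E$ lies in one with $f>17/18$.

Two blocks with $q>17/18$ would have $\ell<\rho$, since $(17/18)^2>8/9$. Hence there is exactly one such block. It contains $T\setminus E$ and avoids $F\setminus E$. □

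*Proof of Theorem 1.* Take $E=M_{1/36}(B)$ and use (1). For an isolated cluster, apply Lemma 2 with $\rho$ equal to its distance from $O$, taken as $\infty$ if $O$ is empty. After each merge, linear-time selection updates $\ell$ and finds its minimum in time $O(n^2)$. □

*Proof of Theorem 2.* No merge occurs before the round of the smallest level. The round of the largest level leaves one block. The tests change only in rounds $i$ for which some $i-j$ is the level of a pair, so $O(Jn^2)$ rounds need to be run.

Put $\delta=\eta_0/4=10^{-J}/36$, and define

$$B^{(0)}=B,\qquad B^{(l+1)}=M_\delta(B^{(l)}),\qquad E=B^{(J+1)}.$$

The bound on $|E|$ follows from (1).

Fix a cluster $T$ with margin $\epsilon$. Singletons are always displayed, so assume $|T|\ge2$. For $x\in T$, let $s(x)$ be the largest level between $x$ and another point of $T$, and let $t=\max_xs(x)$. The margin and the triangle inequality give, respectively,

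$$L(x,y)\ge s(x)+2\quad(y\in O),\qquad s(x)\ge t-J. \tag{3}$$

For the second bound, the diameter of $T$ is at most twice the largest distance from $x$ within $T$, and $2\le\lambda^J$.

*Stages.* Stage $0$ consists of all rounds up to $t-J$. For $1\le l\le J$, stage $l$ is round $t-J+l$.

Set $(Q_0,H_0,F_0)=(T,B,O)$. At the end of stage $l$, let $Q_{l+1}$ consist of the points of $Q_l$ whose block has $Q_l$-share above $1-2\delta$. Define $F_{l+1}$ from $F_l$ in the same way, and let $H_{l+1}$ be the remaining points.

By construction, no block meets both $Q_l$ and $F_l$ at the start of stage $l$. For $l\ge1$, each block that meets $Q_l$ at that time has $Q_l$-share above $1-2\delta$.

We stop the analysis after the first stage $l^*$ at whose end at most one block meets $Q_{l^*+1}$. We have $l^*\le J$. Indeed, for two blocks with $T$-share above $1-2\delta$, less than a $4\delta=\eta_0$ fraction of the pairs has level above $t$. Such blocks pass test $0$ in round $t$.

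*Every merge in a stage $l\le l^*$ is cautious for $(Q_l,H_l,F_l)$.* Suppose $A$ and $A'$ merge in round $i$ by passing test $j$. If $l=0$ or $j=J$, then $i-j\le t-J$. By (3), all pairs in $T\times O$ then have level above $i-j$, so $q(A)f(A')\le\eta_j\le1/9$.

Now let $l\ge1$ and $j<J$. Call $x\in Q_l$ *late* if $s(x)>i-j-2$. By (3), a late point and a point of $O$ form a pair of level above $i-j$.

Let $N$ be any block meeting $Q_l$ at the start of the stage. Since the analysis has not stopped, there is a second such block $N'$. These two failed test $j+1$ at the end of round $i-1$. So more than an $\eta_{j+1}$ fraction of $N\times N'$ has level above $i-j-2$.

Less than an $\eta_0$ fraction of $N\times N'$ lies outside $Q_l\times Q_l$. In every other pair of level above $i-j-2$, the point of $N$ is late. Therefore the late points have share at least $\eta_{j+1}-\eta_0\ge9\eta_j$ in $N$.

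The block $A$ is a union of blocks present at the start of the stage. Its late points thus have share at least $9\eta_j\,q(A)$. Passing test $j$ gives

$$9\eta_j\,q(A)f(A')\le\eta_j .$$

The same holds with $A$ and $A'$ exchanged, so the merge is cautious.

*Conclusion.* We show by induction that $H_l\subseteq B^{(l)}$ for $l\le l^*+1$. Assume this for some $l\le l^*$, and let $x\notin B^{(l+1)}$. Then $x\in Q_l\cup F_l$, and every node containing $x$ has $H_l$-share below $\delta$. Lemma 1, applied to stage $l$, puts $x$ in $Q_{l+1}\cup F_{l+1}$.

It follows that $T\setminus E\subseteq Q_{l^*+1}$ and $O\setminus E\subseteq F_{l^*+1}$. Consider the blocks at the end of stage $l^*$. If none meets $Q_{l^*+1}$, then $T\subseteq E$. Otherwise one block $N$ contains $Q_{l^*+1}$ and avoids $F_{l^*+1}$, so $N\setminus E=T\setminus E$. □

*Proof of Theorem 3.* To implement the algorithm, sort the pairs and scan them, merging whenever both points are still leaders.

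Let $E$ be the union of all blocks ever led by a bad point. For $b\in B$, consider the size of the block led by $b$, taken as $0$ once $b$ stops leading. This is a nonnegative martingale starting at $1$, so it reaches $j$ or more with probability at most $1/j$. Its expected maximum is therefore at most $\sum_{j\le n}1/j\le1+\ln n$. The blocks led by $b$ are nested, which gives the bound on $\mathbb E|E|$.

Fix a nonempty strictly separated $T$. Call a block a *$T$-block* if its leader is in $T$. While there are two or more $T$-blocks, the closest pair of leaders is not in $T\times O$. So a $T$-block merges only with another $T$-block or with a block led by a bad point. Whichever leader is kept, such merges preserve two properties:

- every point of $T\setminus E$ lies in a $T$-block;
- every $T$-block is contained in $T\cup E$.

Each merge removes one leader, so there is a first moment with exactly one $T$-block $N$. At that moment $N\setminus E=T\setminus E$. □

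*Proof of Lemma 3.* A point in the set $A$ of a piece is charged at least $d(x,a)^z$. Consider any other point. If its seed is kept, it is charged $p(x)\ge d(x,\nu(x))^z$. If its seed is replaced by $a$, it is charged $\max(p(x),d(x,a)^z)$. So the cost is at most the score.

Each new seed has positive distance from the earlier ones, so there are at most $n$ prefixes. There are $O(n^3)$ pairs $(N,A)$. The second sum in (2) is additive over the seeds in $Z$, so sorting gives the best $Z$ of each size. A plan inside a node either is a single piece at that node, or combines plans inside its two children. Dynamic programming over the node and the value of $\sum(1-|Z|)$ finds the best plan. □

*Proof of Lemma 4.* Let $B_t$ be the set of bad points with $o(x)\ge t$. Define the ring

$$V_r=\{x\in X:R_r\le d(x,\mu_r)<3R_r\}.$$

For $x\in V_r$ and $s\ne r$, we have $d(x,\mu_s)>d(\mu_r,\mu_s)/4\ge\max(R_r,R_s)$. Hence $V_r\subseteq B_{R_r}$. Distances within $Q_r$ are below $2R_r$, and distances from $Q_r$ to $X\setminus(Q_r\cup V_r)$ are above $2R_r$.

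*Safe points.* Put $E_t=M_{1/36}(B_t)$. Let $\pi(x)$ be the largest $t>0$ with $x\in E_t$, or $0$ if there is none. By (1),

$$\sum_x\pi(x)^z=\int_0^\infty zt^{z-1}|E_t|\,dt\le36\int_0^\infty zt^{z-1}|B_t|\,dt=36\,\phi_{\rm bad}(C).$$

Let $G_r=Q_r\setminus E_{R_r}$. Set $w=0$ on safe points and $w=\pi$ elsewhere. An unsafe $x\in Q_r$ has $\pi(x)\ge R_r>o(x)$. A bad $x\in T_r$ has $\pi(x)\ge o(x)\ge R_r$. This proves statements 1 and 2. We also have

$$w(x)\ge R_r\quad\text{for all }x\in(Q_r\cup V_r)\setminus G_r. \tag{4}$$

*Disjoint nodes.* For $r\in I$, apply Lemma 2 with $T=Q_r$, $B=B_{R_r}$ and $\rho=2R_r$. This gives $N_r\in\mathcal P_{2R_r}$ with $N_r\setminus E_{R_r}=G_r$.

Suppose $r\ne s$ and $R_r\le R_s$. Since $\mathcal P_{2R_r}$ refines $\mathcal P_{2R_s}$, the nodes $N_r,N_s$ can meet only if $N_r\subseteq N_s$. As $E_{R_s}\subseteq E_{R_r}$, that would give $G_r\subseteq G_s$, which is impossible.

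*The plan.* For $r\in I$, pick $y\in G_r$ and set

$$A_r=\{x\in N_r:d(x,y)<2R_r\},\qquad Z_r=S\cap G_r .$$

These pieces form a plan of the stated size. We have $G_r\subseteq A_r\subseteq Q_r\cup V_r$. The best center $a_r$ of $A_r$ is no worse than $\mu_r$, so (4) gives

$$\sum_{x\in A_r}d(x,a_r)^z\le\sum_{x\in G_r}o(x)^z+3^z\sum_{x\in A_r}w(x)^z .$$

Also, some point of $A_r$ is at least as close to $a_r$ as to $\mu_r$. Hence $d(a_r,\mu_r)<6R_r$.

It remains to bound the second sum in (2). Let $x\notin A_r$ have $\nu(x)\in Z_r$. If $x\notin Q_r\cup V_r$, then $d(x,S)>2R_r$, so

$$d(x,a_r)<d(x,S)+7R_r<5\,d(x,S),$$

and the term of $x$ is zero. Otherwise $d(x,a_r)<9R_r\le9w(x)$ by (4).

Each point lies in at most one $A_r$ and has its seed in at most one $Z_r$. Adding $p(x)$ for the points outside all $A_r$ proves statement 3. □

*Proof of Lemma 5.* For $i\ge2$, write $\rho_i$ and $\omega_i$ for the radius and weights used in step $i$, and put $v_i=\sum_x\omega_i(x)$. The weights are nondecreasing functions of the radius, so $v_2\ge v_3\ge\cdots$.

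If $\omega_i(x)>0$, then $d(x,S_{i-1})>4\rho_i$. If also $\omega_j(x)>0$ for some $j>i$, then $5\rho_j\le d(y_j,\nu_i)<\rho_j+2\rho_i$, so

$$\rho_j<\rho_i/2. \tag{5}$$

*Bookkeeping.* Put $D_{i,r}=(\rho_i-d(\mu_r,y_i))_+$ for $i\ge2$, and $D_{1,r}=\infty$. Let

$$P_{i,r}=\{x\in T_r:\max(w(x),R_r)\le D_{i,r}/2\}.$$

All clusters start *open*. After drawing $\nu_i\in T_r$, we update their states in this order.

1. If $r$ is open and $\nu_i$ is an unsafe point of $P_{i,r}$, then $r$ becomes *anchored*, with anchor $b_r=\nu_i$.
2. Every open $s$ with $d(\mu_s,S_i)\le21R_s$ becomes *reached*.

Step $i$ is *wasted* unless $\nu_i$ is an anchor, or is a safe point of a cluster that is not anchored. In the latter case, that cluster is reached by the end of the step. Step 1 is never wasted.

For $x\in T_r$, put $e(x)=\max(22w(x),2w(b_r))$, with $w(b_r)=0$ if $r$ is never anchored. By statement 1 of Lemma 4, after step $i$ we have

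$$d(x,S_i)\le e(x)\quad\text{if $r$ is anchored, or if $r$ is reached and $x$ is unsafe.} \tag{6}$$

*Anchors are cheap.* Condition on the past and on $\nu_i\in P_{i,r}$, where $r$ is open. For $i\ge2$, every $x\in P_{i,r}$ has $\rho_i-d(x,y_i)\in[D_{i,r}/2,\,3D_{i,r}/2]$. So each such $x$ has conditional probability at most $3^{z+1}/|P_{i,r}|$. This also holds for $i=1$.

If $\nu_i$ becomes an anchor, then every $x\in T_r$ with $w(x)\le w(\nu_i)$ lies in $P_{i,r}$. The conditioning event closes $r$, so it happens for at most one $i$. Thus

$$\mathbb E\Big[w(b_r)^z\cdot\big|\{x\in T_r:w(x)\le w(b_r)\}\big|\Big]\le3^{z+1}\sum_{x\in T_r}w(x)^z .$$

Summing over $r$ gives

$$\mathbb E\sum_xe(x)^z\le(22^z+3\cdot6^z)W. \tag{7}$$

*Wasted steps.* Suppose $x\in T_r$ has $\omega_i(x)>0$, and that drawing it would waste step $i$. We claim that $\rho_i-d(x,y_i)\le e(x)/4$.

If $r$ is open, then $x$ is unsafe and $w(x)>D_{i,r}/2$. So $\rho_i-d(x,y_i)\le D_{i,r}+o(x)<3w(x)$. If $r$ is not open, then (6) gives $\rho_i<e(x)/4$. The claim holds in both cases.

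It follows that $\omega_i(x)\le\min(\rho_i,e(x)/4)^{z+1}/\rho_i$. By (5), the sum of these bounds over all such steps splits into two geometric series. It is at most $4(e(x)/4)^z\le e(x)^z$. Since step $i$ draws $x$ with probability $\omega_i(x)/v_i$, we get

$$\mathbb E\sum_{i\text{ wasted}}v_i\le\mathbb E\sum_xe(x)^z. \tag{8}$$

*Open clusters.* Suppose $r$ is open just before a step $i\ge2$. Put $D=d(\mu_r,S_{i-1})$, so $D>21R_r$. Any $x\in T_r$ with $o(x)>D/21$ is bad, and it has $d(x,S_{i-1})\le22\,o(x)\le e(x)$.

If $T_r$ has other points, let $y$ be one of them. Then $\rho_y\ge4D/21$. Each of these other points $x$ satisfies $d(x,y)\le\rho_y/2$ and $d(x,S_{i-1})\le\frac{11}2\rho_y$. Hence $d(x,S_{i-1})^z\le2\cdot11^z\,\omega_y(x)$. By the choice of $y_i$,

$$\sum_{x\in T_r}d(x,S_{i-1})^z\le\sum_{x\in T_r}e(x)^z+2\cdot11^z\,v_i . \tag{9}$$

*Choosing the prefix.* Let $U_i$ be the set of open clusters after step $i$, and let $u_i$ be the number of wasted steps so far. We choose a step $\tau$ and a set $U$ of clusters to give up.

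If $|U_i|>u_i$ throughout, let $\tau$ be the last step and let $U=U_\tau$. All distances to $S_\tau$ are then zero.

Otherwise, let $\tau$ be the first step with $|U_\tau|\le u_\tau$. If $u_\tau=0$, take $U=\emptyset$. If $u_\tau>0$, then $\tau\ge2$ and $|U_{\tau-1}|\ge u_{\tau-1}+1$. We can therefore choose $U$ with

$$U_\tau\subseteq U\subseteq U_{\tau-1},\qquad|U|=u_\tau .$$

If step $\tau$ is not wasted, then $|U_{\tau-1}|>u_\tau$ and the cluster of $\nu_\tau$ is not in $U_\tau$. In that case we choose $U$ to omit this cluster.

Set $S=S_\tau$. Let $I$ consist of the clusters reached by step $\tau$ that lie outside $U$ and have a safe point. Each seed of $S$ outside $G_I$ either comes from a wasted step or is the anchor of a cluster outside $U\cup I$. Hence

$$|S\setminus G_I|+|I|\le u_\tau+k-|U|\le k .$$

Unless all distances are zero, apply (9) with $i=\tau$ to the clusters in $U$, and apply (6) to the others. Monotonicity of $v_i$ gives

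$$\sum_{x\notin G_I}d(x,S)^z\le\sum_xe(x)^z+2\cdot11^z\sum_{i\text{ wasted}}v_i .$$

Taking expectations and using (7) and (8) completes the proof. □

*Proof of Theorem 4.* Fix $C$. Lemmas 4 and 5 provide a plan of size at most $k$ for some prefix. Its expected score is at most $\phi_{\rm good}(C)+K\phi_{\rm bad}(C)$, where

$$K=36\big(3^z+9^z+5^z(1+2\cdot11^z)(22^z+3\cdot6^z)\big).$$

Step 3 finds a plan whose score is no larger, and Lemma 3 bounds its cost. □
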